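# A Dichotomy Theorem for Compensator Design with Frequency-dependent Excess and Lack of Passivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a stabilizing compensator of unrestricted order can give a multivariable linear time-invariant plant prescribed frequency-dependent passivity indices. A lack of output feedback passivity can make this problem nonconvex. The main result is a dichotomy for any single strict quadratic frequency-domain specification with a continuous weight of arbitrary sign and inertia. Either the specification is convex in the Youla parameter, or it can be met if and only if it can be met at each frequency separately. We also reduce the simultaneous assignment of both passivity indices exactly to a convex problem. This reduction requires a stable reference system and, where both lacks are large, finite frequencies with full actuation and measurement. An example shows that the compensator order cannot be bounded in terms of the orders of the plant and the weight.

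## 1. Introduction

Passivity allows the stability of an interconnection to be deduced from properties of its parts (Willems, 1972). Input feedforward passivity (IFP) and output feedback passivity (OFP) indices extend this reasoning to systems that are not passive. In power electronics, passivity is assessed frequency by frequency, and several grid codes prescribe it on given bands (Huang et al., 2026). Jane-Soneira et al. (2026) proved that two stable linear systems form a stable loop if, at every frequency, the IFP index of each and the OFP index of the other have a positive sum, subject to mild regularity conditions. Both systems may lack passivity, and both may have right half-plane zeros. They left open how to design compensators that achieve desired indices.

Index requirements are quadratic inequalities in the closed-loop frequency response. Convex synthesis methods for such inequalities assume that the supply rate is concave in the output (Scherer et al., 1997; Iwasaki and Hara, 2007; Kristović et al., 2026). A lack of OFP violates this assumption, because it confines the Nyquist curve to the *exterior* of a disc. Minimum gain requirements share this feature (Bridgeman and Forbes, 2015). The theory of Willems and Trentelman (2002) asks for dissipativity on a half-line, which in this setting differs from a frequency-domain inequality together with stability. Function-theoretic results cover indefinite problems whose solutions may have unstable poles (Ball and Helton, 1983), and scalar problems with bounded, simply connected constraint sets (Helton and Marshall, 1990). For parametrized controllers, De Luca and Jane-Soneira (2026) optimize passivity indices on bands using sensitivities of a nonconvex program.

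To our knowledge, no exact solvability test is available for multivariable output feedback without the concavity assumption. One would expect such a test to couple the frequencies. Right half-plane poles and zeros cause waterbed effects (Freudenberg and Looze, 1985), and a conservation law for the OFP index of a given scalar system has been derived by Peng et al. (2026).

*Contributions:* We consider strict inequalities and compensators without order or structure constraints. Theorem 1 shows that if a quadratic specification is nonconvex at even one frequency, the coupling between frequencies disappears. Solvability then reduces to two eigenvalue tests at each frequency. For a plant that is fully actuated and measured at all frequencies, every continuous OFP profile that is negative somewhere can therefore be achieved (Corollary 1). Theorem 3 gives an exact convex formulation for assigning both indices, under the additional assumptions named in the abstract. It covers the design problem posed by the theorem of Jane-Soneira et al. (2026), and it determines the lack of IFP that an OFP profile costs.

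## 2. Preliminaries and Problem Statement

*Notation:* We write $\operatorname{He}A=(A+A^*)/2$. For a hermitian matrix $M$, the number of positive eigenvalues is $n_+(M)$. A subspace is *positive* if $x^*Mx>0$ for all its nonzero elements $x$. The frequency axis is the circle $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$. A *frequency function* is a continuous matrix function $X$ on $\bar{\mathbb R}$ with $X(-\omega)=\overline{X(\omega)}$. Real scalar frequency functions are called *profiles*.

The closed right half-plane including $\infty$ is $\bar{\mathbb C}_+$. The set of stable, proper, real rational functions is $\mathcal S$. The set $\mathcal A$ consists of the functions that are continuous on $\bar{\mathbb C}_+$, analytic in its interior, and real on the real axis. We omit arguments and dimensions when they are clear. We often use that a strict inequality between continuous functions on a compact set survives small uniform perturbations.

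Consider a finite-dimensional linear time-invariant plant with port input $w\in\mathbb R^m$, port output $z$, control input $u\in\mathbb R^p$, and measurement $y\in\mathbb R^q$. We assume that it is stabilizable from $u$, detectable from $y$, and without feedthrough from $u$ to $y$. A *compensator* is a proper finite-dimensional linear time-invariant system from $y$ to $u$. By the Youla parametrization (Zhou et al., 1996, Ch. 12), there are stable $T_1,T_2,T_3$ such that the maps from $w$ to $z$ obtained with internally stabilizing compensators are exactly

$$H=T_1+T_2QT_3,\qquad Q\in\mathcal S^{p\times q}.\tag{1}$$

**Definition 1** (Frequency-dependent passivity indices; cf. Jane-Soneira et al., 2026). The IFP index of a square $H$ is $\nu_H(\omega)=\lambda_{\min}(\operatorname{He}H(j\omega))$. Where $H(j\omega)$ is invertible, its OFP index is $\rho_H(\omega)=\lambda_{\min}(\operatorname{He}(H(j\omega)^{-1}))$. □

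For profiles $\nu$ and $\rho$, the requirements $\nu_H>\nu$ and $\rho_H>\rho$ read

$$\operatorname{He}H\succ\nu I,\tag{2a}$$

$$\operatorname{He}H\succ\rho H^*H.\tag{2b}$$

Note that (2b) forces $H(j\omega)$ to be invertible. Each of the two inequalities is an instance of the following notion.

**Definition 2** (Achievable specification). Let $\Pi$ be a hermitian frequency function. The specification

$$\begin{bmatrix}I\\H(j\omega)\end{bmatrix}^*\begin{bmatrix}\Pi_{11}&\Pi_{12}\\\Pi_{12}^*&\Pi_{22}\end{bmatrix}\begin{bmatrix}I\\H(j\omega)\end{bmatrix}\succ0\qquad\forall\omega\in\bar{\mathbb R}\tag{3}$$

is *achievable* if some $H$ of the form (1) satisfies it. □

Our aim is to decide achievability without the usual assumption $\Pi_{22}\preceq0$. Define

$$M=\begin{bmatrix}I&0\\T_1&T_2\end{bmatrix}^*\Pi\begin{bmatrix}I&0\\T_1&T_2\end{bmatrix},\qquad C=T_3,\tag{4}$$

evaluated at $s=j\omega$, and

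$$\mathcal F(\omega)=\left\{X\in\mathbb C^{p\times q}:\begin{bmatrix}I\\XC\end{bmatrix}^*M\begin{bmatrix}I\\XC\end{bmatrix}\succ0\right\}.\tag{5}$$

Then (3) says that $Q(j\omega)\in\mathcal F(\omega)$ for all $\omega$. We call such a $Q\in\mathcal S^{p\times q}$ a *solution*. By symmetry, it suffices to consider $\omega\in[0,\infty]$. Positivity of subspaces refers to $M$ unless stated otherwise.

**Remark 1** (Delays and strictly proper ports). Theorems 1 and 2 use only that $M=M^*$ and $C$ are frequency functions, so they also apply to irrational data. If $T_1,T_2,T_3$ are strictly proper, then (2b) fails at $\omega=\infty$, and it is natural to multiply it by $1+\omega^2$. This replaces $C$ by $(1+j\omega)C$ and $M$ by $\Lambda^*M\Lambda$, where $\Lambda=\operatorname{diag}((1+j\omega)I_m,I_p)$. The new data are frequency functions if $\lim_{s\to\infty}sT_1(s)$ is symmetric, as for the admittance of an inductive filter. □

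## 3. Frequency-Dependent Passivity Design

We first analyze one frequency at a time. We then treat a single specification, and finally the two indices together.

### 3.1. Definition and Properties

**Definition 3** (Escape frequency). We call $\omega$ an *escape frequency* if $C(\omega)\ne0$ and there is a nonzero $v\in\mathbb C^p$ such that $\ker C(\omega)\times\operatorname{span}\{v\}$ is positive for $M(\omega)$. □

If $T_3(j\omega)$ is injective, this simply means that $T_2^*\Pi_{22}T_2$ has a positive eigenvalue. If $\Pi_{22}\preceq0$ throughout, there is no escape frequency.

**Proposition 1** (Feasibility at one frequency).

(i) The set $\mathcal F(\omega)$ is nonempty if and only if

$$\ker C(\omega)\times\{0\}\ \text{is positive},\tag{6a}$$

$$n_+(M(\omega))\ge m.\tag{6b}$$

For $\omega\in\{0,\infty\}$, it then contains a real matrix.

(ii) The set $\mathcal F(\omega)$ is path connected.

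(iii) If $\omega$ is not an escape frequency, then $\mathcal F(\omega)$ is the solution set of a linear matrix inequality (LMI).

(iv) The set of escape frequencies is open.

*Proof.* Change the basis of $\mathbb C^m$ so that $C=[\,0\ \ C_1\,]$, where $C_1$ has full column rank $r$. The leading block of size $m-r$ of the matrix in (5) equals the corresponding block $M_0$ of $M$, whatever $X$ is. Hence $\mathcal F$ is empty unless $M_0\succ0$, which is (6a). Assume (6a). If $r=0$, then every $X$ is feasible and (6b) holds, so let $r\ge1$.

The Schur complement $\hat M$ of $M_0$ in $M$ satisfies $n_+(\hat M)=n_+(M)-(m-r)$. Moreover, $X\in\mathcal F$ if and only if

$$\begin{bmatrix}I_r\\Y\end{bmatrix}^*\hat M\begin{bmatrix}I_r\\Y\end{bmatrix}\succ0,\qquad Y=XC_1.\tag{7}$$

Consider the matrices $Z=\begin{bmatrix}Z_1\\Z_2\end{bmatrix}$ with $Z_1\in\mathbb C^{r\times r}$ and $Z^*\hat MZ\succ0$. They form an open set, which is nonempty exactly when (6b) holds and is connected by Proposition A.1(ii). Removing the complex hypersurface $\det Z_1=0$ preserves both nonemptiness and connectedness. The map $Z\mapsto Z_2Z_1^{-1}$ sends the remainder onto the solution set of (7), and $X\mapsto XC_1$ is linear and onto. For real data, the basis, $Z$, and $X$ can be chosen real. This proves (i) and (ii).

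Let $\hat R$ be the lower right $p\times p$ block of $\hat M$. For $v\neq0$, we have $v^*\hat Rv>0$ exactly when $\ker C\times\operatorname{span}\{v\}$ is positive. In case (iii), therefore, $\hat R\preceq0$, and a Schur complement turns (7) into an LMI.

For (iv), let $v$ be as in Definition 3 at $\omega_0$. Suppose there were $\omega_n\to\omega_0$ and unit vectors $x_n\in\ker C(\omega_n)\times\operatorname{span}\{v\}$ with $x_n^*M(\omega_n)x_n\le0$. A limit point of $(x_n)$ would contradict the choice of $v$. The condition $C\ne0$ is open as well. ∎

Statement (i) is a version of the quadratic elimination lemma (Helmersson, 1999; Scherer, 2001). It concerns constant matrices and says nothing about stability.

### 3.2. Solvability of a Single Specification

We can now state the main result.

**Theorem 1** (Dichotomy). Let $M=M^*$ and $C$ be frequency functions, for instance those in (4).

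(i) If there is no escape frequency, then the set of solutions is convex and is described by one LMI in $Q(j\omega)$ at each frequency.

(ii) If there is an escape frequency, then a solution exists if and only if (6a) and (6b) hold for every $\omega\in[0,\infty]$.

In particular, (ii) applies whenever $\mathcal F(\omega)$ is nonconvex for some $\omega$.

We derive Theorem 1 from a stronger statement. Away from an escape frequency, a solution can imitate any noncausal design. Inside the right half-plane, it can at the same time imitate an unrelated stable function.

**Theorem 2** (Approximation by solutions). Let $U\subset[0,\infty]$ be a neighborhood of an escape frequency, and let $X$ be a frequency function with $X(\omega)\in\mathcal F(\omega)$ for all $\omega$. Let $Q^\circ\in\mathcal S^{p\times q}$, let $K$ be a compact subset of the open right half-plane, and let $\varepsilon>0$. Then there is a solution $Q$ with

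$$\|Q(j\omega)-X(\omega)\|<\varepsilon\ \text{ on }[0,\infty]\setminus U,\qquad\|Q-Q^\circ\|<\varepsilon\ \text{ on }K.\tag{8}$$

*Proof.* We may take $U$ open. Part (a) selects a short band in $U$ and a basis of $\mathbb C^m$. Part (b) produces a stable function that is feasible outside the band. Parts (c) and (d) repair it inside the band, one basis vector at a time.

*Part (a):* By Proposition 1(iv), $U\cap(0,\infty)$ contains an open interval of escape frequencies. Let $\omega_1$ maximize the rank of $C$ on this interval. Near $\omega_1$ the rank is constant, so $\ker C$ varies continuously and has a constant dimension $d<m$.

At $\omega_1$, the positive subspace $\ker C\times\operatorname{span}\{v\}$ has dimension $d+1\le m\le n_+(M)$. By Proposition A.1(i), it lies in a positive subspace $S$ of dimension $m$. Since $S$ contains $(0,v)$, its projection onto $\mathbb C^m$ lies in a hyperplane, and this hyperplane contains $\ker C$.

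Choose a basis $e_1,\dots,e_m$ whose first $d$ vectors span $\ker C$ and whose first $m-1$ vectors span the hyperplane. Extend it continuously to a compact interval $J\subset U\cap(0,\infty)$ around $\omega_1$, so that the first $d$ vectors still span $\ker C$. Put

$$L_k=\operatorname{span}\{e_1,\dots,e_k\}\times\mathbb C^p.$$

The space $L_{m-1}$ contains a positive subspace of dimension $m$ at $\omega_1$, and hence throughout $J$ if $J$ is short. Since $L_{k-1}$ has codimension $m-k$ in $L_{m-1}$, it follows that, on $J$,

$$L_{k-1}\ \text{contains a positive subspace of dimension }k,\qquad d<k\le m.\tag{9}$$

*Part (b):* For $\omega\in J$ and $Y\in\mathbb C^{p\times q}$, put $x_i(Y)=(e_i,YCe_i)$. Let $\mathcal F_k(\omega)$ be the set of $Y$ for which $x_1(Y),\dots,x_k(Y)$ span a positive subspace. Then $\mathcal F_m=\mathcal F\subset\mathcal F_k$, and $\mathcal F_d=\mathbb C^{p\times q}$ by (6a).

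Choose nondegenerate compact intervals $J_d\subset\dots\subset J_m=J$, each in the interior of the next. For $k=d,\dots,m$, we construct $Q_k\in\mathcal A^{p\times q}$ such that

- $Q_k$ satisfies (8);
- $Q_k(j\omega)\in\mathcal F(\omega)$ for $\omega\in[0,\infty]\setminus\operatorname{int}J_k$;
- $Q_k(j\omega)\in\mathcal F_k(\omega)$ for $\omega\in J$.

For $k=d$, the last property is automatic. The first two follow from Proposition A.3, by approximating $Q^\circ$ on $K$ and $X$ outside $\pm\operatorname{int}J_d$.

*Part (c):* Suppose that $Q_{k-1}$ has been constructed. For $\omega\in J$, write $x_i=x_i(Q_{k-1}(j\omega))$ and $Z=[x_1\ \cdots\ x_{k-1}]$. Then $Z^*MZ\succ0$. Define the continuous hermitian function

$$N=M-MZ(Z^*MZ)^{-1}Z^*M,$$

with $N=M$ if $k=1$. By a Schur complement, $[Z\ x]^*M[Z\ x]\succ0$ if and only if $x^*Nx>0$.

By (9) and Proposition A.1(i), some $x\in L_{k-1}$ satisfies $x^*Nx>0$. Since $L_{k-1}=\operatorname{im}Z\oplus(\{0\}\times\mathbb C^p)$ and $NZ=0$, we can take $x$ of the form $\hat v=(0,v)$. By Proposition A.1(ii), the admissible vectors $v$ form a path connected set. Proposition A.2 therefore gives a continuous $v$ on $J$ with $\alpha=\hat v^*N\hat v>0$.

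The vectors $Ce_{d+1},\dots,Ce_m$ are independent, and $Ce_i=0$ for $i\le d$. Hence there is a continuous row vector $\ell$ with $\ell Ce_k=1$ and $\ell Ce_i=0$ for $i\ne k$. Put $D=v\ell$. For $f\in\mathbb C$, adding $fD$ to $Q_{k-1}(j\omega)$ replaces $x_k$ by $x_k+f\hat v$ and leaves $Z$ unchanged. Completing the square gives

$$Q_{k-1}(j\omega)+fD(\omega)\in\mathcal F_k(\omega)\iff|f-c(\omega)|^2>\beta(\omega),\tag{10}$$

with the continuous functions $c=-\hat v^*Nx_k/\alpha$ and $\beta=|c|^2-x_k^*Nx_k/\alpha$. Thus one scalar has to avoid one disc.

*Part (d):* Condition (10) is void where $\beta<0$. On $J\setminus\operatorname{int}J_{k-1}$, it holds for $f=0$. By compactness, there is $\eta>0$ with $|c|>\sqrt\beta+2\eta$ at all points of $J\setminus\operatorname{int}J_{k-1}$ where $\beta\ge0$.

A continuous curve in $\mathbb C$ can be moved off the origin by an arbitrarily small perturbation. Hence Proposition A.3 gives $\tilde c\in\mathcal S$ with $|\tilde c-c|<\eta$ and $\tilde c\ne0$ on $J$. Choose a smooth even function $h\ge0$, supported in $\pm\operatorname{int}J_k$, so large on $J_{k-1}$ that

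$$|\tilde c|e^h>\eta+\sqrt{\max\{\beta,0\}}\qquad\text{on }J_{k-1}.$$

If $|\zeta|=e^{h(\omega)}$, then $f=\tilde c(1-\zeta)$ satisfies

$$|f-c|\ge|\tilde c|e^h-\eta\ge|c|-2\eta.$$

The first bound verifies (10) on $J_{k-1}$, and the second verifies it on the rest of $J$. Consequently,

$$Q_{k-1}+\tilde c\,(1-\zeta)D\in\mathcal F_k(\omega)\qquad\text{for }\omega\in J,\ |\zeta|=e^{h(\omega)}.\tag{11}$$

These pairs $(\omega,\zeta)$ form a compact set. By Proposition A.3, we can thus fix $\tilde D\in\mathcal S^{p\times q}$ so close to $D$ on $J$ that (11) holds with $\tilde D$ in place of $D$.

Now take the functions $\phi_n$ that Proposition A.4 associates with $h$, and set

$$Q_k=Q_{k-1}+\tilde c\,(1-\phi_n)\tilde D.$$

Since $|\phi_n(j\omega)|=e^{h(\omega)}$, the third property in Part (b) holds for every $n$. The functions $\tilde c$ and $\tilde D$ do not depend on $n$, and $\phi_n\to1$ uniformly on $K$ and at the frequencies in $[0,\infty]\setminus\operatorname{int}J_k$. Hence the first two properties hold for large $n$.

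This completes the induction. The function $Q_m$ satisfies (8) and is feasible at every frequency. So is every sufficiently close approximation in $\mathcal S^{p\times q}$, and such approximations exist by Proposition A.3. ∎

*Proof of Theorem 1.* Statement (i), the necessity in (ii), and the final assertion follow from Proposition 1. Suppose that (6a) and (6b) hold everywhere. By Propositions 1 and A.2, there is a continuous selection $X(\omega)\in\mathcal F(\omega)$ on $[0,\infty]$ that is real at both ends. Conjugation extends it to a frequency function, and Theorem 2 provides a solution. ∎

### 3.3. Assignment of the OFP Index

From now on, the port is square. The IFP specification (2a) has $\Pi_{22}=0$ and always falls under Theorem 1(i). The OFP specification behaves differently.

**Corollary 1** (Achievable OFP profiles). Suppose that, at some frequency, $\rho<0$ and $\operatorname{rank}T_2+\operatorname{rank}T_3>m$. Then (2b) is achievable if and only if, at every frequency,

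$$\operatorname{Re}(x^*T_1x)>\rho\,\|T_1x\|^2\qquad\forall x\in\ker T_3\setminus\{0\},\tag{12a}$$

$$\operatorname{Re}(x^*T_1x)>\rho\,\|T_1^*x\|^2\qquad\forall x\in\ker T_2^*\setminus\{0\}.\tag{12b}$$

In particular, if $T_2$ and $T_3$ have rank $m$ on all of $\bar{\mathbb R}$, then every profile that is negative somewhere is achievable.

*Proof.* Here

$$\Pi=\begin{bmatrix}0&I/2\\I/2&-\rho I\end{bmatrix},\qquad\Pi^{-1}=\begin{bmatrix}4\rho I&2I\\2I&0\end{bmatrix},\qquad n_+(\Pi)=m.$$

Condition (6a) is (12a). Condition (6b) says that the range of $\begin{bmatrix}I&0\\T_1&T_2\end{bmatrix}$ contains an $m$-dimensional subspace that is positive for $\Pi$. This holds exactly when $\Pi$ is negative definite on the $\Pi$-orthogonal complement of that range. The complement consists of the vectors $\Pi^{-1}(-T_1^*x,x)$ with $T_2^*x=0$, which gives (12b).

It remains to find an escape frequency when (12a) holds. At the frequency in the hypothesis, $T_3\ne0$. The matrix $\hat R$ from the proof of Proposition 1 equals $|\rho|T_2^*T_2$ minus a matrix of rank at most $m-\operatorname{rank}T_3<\operatorname{rank}T_2$. It therefore has a positive eigenvalue, and Theorem 1(ii) applies. ∎

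Under these hypotheses, raising the OFP index on one band never forces it down on another. This freedom also limits what one inequality can certify.

**Corollary 2** (A single inequality with a lack gives no stability guarantee). Let $n_+(\Pi)\ge m$ at every frequency, and let $\Pi_{22}$ have a positive eigenvalue at some frequency. For every nonzero $H_2\in\mathcal S^{m\times m}$, there is a stable $H$ satisfying (3) whose negative feedback interconnection with $H_2$ is unstable.

*Proof.* Take $T_1=0$ and $T_2=T_3=I$. Choose $s_0>0$ and real vectors $a,b$ with $b^\top H_2(s_0)a=-1$, and put $Q^\circ=2s_0\,ab^\top/(s+s_0)$. Then $\det(I+H_2Q^\circ)$ vanishes at $s_0$ and equals one at infinity. Apply Theorem 2 with a small disc $K$ around $s_0$ and with $X$ as in the proof of Theorem 1. For small $\varepsilon$, Rouché's theorem gives a zero of $\det(I+H_2H)$ in $K$. ∎

Thus a criterion based on one such inequality and on stability of the subsystems cannot accommodate a lack of OFP. The theorem of Jane-Soneira et al. (2026) avoids this obstruction by imposing (2a) and (2b) separately.

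### 3.4. Simultaneous Assignment of Both Indices

For given profiles, define the open set of frequencies at which both lacks are large,

$$\Omega=\{\omega\in\bar{\mathbb R}:\nu(\omega)<0,\ \nu(\omega)\rho(\omega)>1\}.\tag{13}$$

On $\Omega$, the disc excluded by (2b) is a hole inside the half-plane allowed by (2a).

**Definition 4** (Reference system). A system $G\in\mathcal S^{m\times m}$ is a *reference system* for $(\nu,\rho)$ if

$$G_\nu:=\operatorname{He}G+\nu G^*G\succeq0\ \text{ on }\bar{\mathbb R},\qquad G_\rho:=\operatorname{He}G+\rho I\succeq0\ \text{ on }\bar{\mathbb R}\setminus\Omega,\tag{14}$$

and the connection $w=r-Gz$ with the plant is well posed. We realize $G$ minimally and call the result, with port input $r$, the *terminated plant*. □

**Theorem 3** (Exact convex formulation for both indices). Let $G$ be a reference system for $(\nu,\rho)$. Suppose that $\infty\notin\Omega$ and that $T_2$ and $T_3$ have rank $m$ on $\Omega$. Then the following are equivalent.

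(i) Some stabilizing compensator achieves (2a) and (2b) on $\bar{\mathbb R}$.

(ii) Some stabilizing compensator achieves (2a) on $\bar{\mathbb R}$ and (2b) on $\bar{\mathbb R}\setminus\Omega$.

(iii) Some compensator stabilizes the terminated plant and yields a map $\tilde H$ from $r$ to $z$ with

$$\operatorname{He}\big((I+2\nu G)\tilde H\big)-\nu I\succ\tilde H^*G_\nu\tilde H\quad\text{on }\bar{\mathbb R},\tag{15a}$$

$$\operatorname{He}\tilde H\succ\tilde H^*G_\rho\tilde H\quad\text{on }\bar{\mathbb R}\setminus\Omega.\tag{15b}$$

The compensators in (ii) and (iii) are the same, and (15a) and (15b) are convex in the Youla parameter of the terminated plant.

*Proof.* Convexity follows from (14), and (i) clearly implies (ii). Part (a) shows that (ii) implies (i). Part (b) identifies the compensators in (ii) and (iii).

*Part (a):* Let $H=T_1+T_2QT_3$ be as in (ii). The set $\Phi$ on which (2b) fails is a compact subset of $\Omega\subset\mathbb R$, and we may assume that it is nonempty. Choose a symmetric finite union $J\subset\Omega$ of compact intervals with $\Phi\subset\operatorname{int}J$. Choose a smooth even function $\chi$ with values in $[0,1]$, supported in $\operatorname{int}J$ and equal to one on an open set $O\supset\Phi$.

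On $J$, define

$$\xi=\sqrt{\nu^2-\nu/\rho},\qquad\theta=\frac{|\nu|-\xi}{|\nu|+\xi}\in(0,1),\qquad\mathcal H_\omega(Z)=\nu I+\xi(I+Z)(I-Z)^{-1}.$$

The Cayley transform $\mathcal H_\omega$ maps $\{\|Z\|<1\}$ bijectively onto the solutions of (2a). For $Y=\mathcal H_\omega(Z)$ and $E=Y+(\xi-\nu)I$, expansion gives

$$E^*(Z^*Z-\theta^2I)E=\frac{1-\theta^2}{|\rho|}\,(\operatorname{He}Y-\rho Y^*Y).$$

Hence $Y$ satisfies (2b) exactly when $\sigma_{\min}(Z)>\theta$.

Write $H(j\omega)=\mathcal H_\omega(Z(\omega))$. Choose constants $\lambda<1$ and $\eta>0$ such that $\|Z\|<\lambda$ and $\theta+\eta<1$ on $J$, and $\sigma_{\min}(Z)>\theta+\eta$ on $J\setminus O$. For $0<\sigma<\lambda$, put

$$\psi(\sigma,\zeta)=\frac{\lambda\zeta-b}{1-b\lambda\zeta},\qquad b=\frac{\lambda-\sigma}{1-\lambda\sigma}\in(0,\lambda).$$

Then $\psi(\sigma,1)=\sigma$, and $|\psi|<1$ for $|\zeta|<1/\lambda$. On the circle $|\zeta|=t\in[1,1/\lambda)$, the extreme values of $|\psi|$ are $(\lambda t\mp b)/(1\mp b\lambda t)$. Therefore

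$$\max\left\{\sigma,\frac{\lambda(t-1)}{1-\lambda^2t}\right\}\le|\psi(\sigma,\zeta)|\le\frac{\lambda(t+1)}{1+\lambda^2t}<1.\tag{16}$$

The fraction on the left tends to one as $t\to1/\lambda$. Fix $\mu\in(1,1/\lambda)$ such that its value at $t=\mu$ exceeds $\max_J\theta+\eta$, and put $h=\chi\log\mu$.

Singular matrices have real codimension two in $\mathbb C^{m\times m}$ and are nowhere dense in $\mathbb R^{m\times m}$. Thus $Z$ has arbitrarily close continuous approximations $Z'$ on $J$ that are invertible and conjugate symmetric. We take $Z'$ close enough to inherit the above bounds on $Z$. With the continuous polar decomposition $Z'=V\Sigma$, define

$$\Gamma(\omega,\zeta)=\mathcal H_\omega\big(V\psi(\Sigma,\zeta)\big),\qquad\text{so that}\quad\Gamma(\omega,1)=\mathcal H_\omega(Z').$$

Let $|\zeta|=e^{h(\omega)}$. By (16), the singular values of $V\psi(\Sigma,\zeta)$ lie between $\theta+\eta$ and $\lambda(\mu+1)/(1+\lambda^2\mu)$. These bounds define a compact feasible set that does not depend on $Z'$. If $Z'$ is close enough to $Z$, it follows that

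$$H(j\omega)+\Gamma(\omega,\zeta)-\Gamma(\omega,1)\quad\text{satisfies (2a) and (2b) for }\omega\in J,\ |\zeta|=e^{h(\omega)}.\tag{17}$$

The Taylor series $\Gamma=\sum_i\Gamma_i(\omega)\zeta^i$ converges uniformly for $\omega\in J$ and $|\zeta|\le\mu$. Its coefficients are continuous and conjugate symmetric. By the rank assumption and Proposition A.3, each $\Gamma_i$ can be approximated on $J$ by $T_2D_iT_3$ with $D_i\in\mathcal S^{p\times q}$. Fix a truncation order $l$ and approximations for which (17) persists. With $\phi_n$ from Proposition A.4, set

$$Q'=Q+\sum_{i=1}^{l}D_i\,(\phi_n^i-1).$$

The resulting closed loop satisfies both inequalities on $J$ for every $n$. Outside $\operatorname{int}J$, it converges uniformly to $H$, which satisfies both there. Taking $n$ large and approximating $Q'$ in $\mathcal S^{p\times q}$ proves (i).

*Part (b):* Fix any compensator, and let $(A_c,B_c,C_c,D_c)$ be the state-space model of its connection with the plant. A *harmonic solution* at $\omega$ is a triple $(x,w,z)$ with $j\omega x=A_cx+B_cw$ and $z=C_cx+D_cw$. At $\omega=\infty$, the first equation is replaced by $x=0$. Consider the property that every nonzero harmonic solution satisfies

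$$\operatorname{Re}(w^*z)>\nu\|w\|^2,\qquad\text{and also}\quad\operatorname{Re}(w^*z)>\rho\|z\|^2\ \text{ if }\omega\notin\Omega.\tag{18}$$

If the compensator stabilizes the plant, then $w$ parametrizes the harmonic solutions, and (18) is the requirement in (ii). If it stabilizes the terminated plant, then $r=w+Gz$ parametrizes them, with $z=\tilde Hr$ and $w=(I-G\tilde H)r$. In that case, (18) expands to (15a) and (15b). It remains to show that, under (18), the two stability properties are equivalent.

Close the loop by $w=-\tau Gz$ with $\tau\in[0,1]$. Suppose that a nonzero harmonic solution satisfies this equation, and put $g=\operatorname{Re}(z^*Gz)$. By (18) and (14),

$$-\tau g>\nu\tau^2\|Gz\|^2\ge-\tau^2g.$$

Hence $0<\tau<1$ and $g<0$. If $\omega\in\Omega$, this contradicts $g\ge-\nu\|Gz\|^2\ge0$. If $\omega\notin\Omega$, it contradicts $-\tau g>\rho\|z\|^2\ge-g$.

The case $\omega=\infty$ shows that the loop is well posed for every $\tau$. Since $G$ is stable, the finite frequencies show that the state matrix of the loop has no imaginary eigenvalue. This matrix is continuous in $\tau$, so it is Hurwitz at $\tau=0$ if and only if it is Hurwitz at $\tau=1$. ∎

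If the terminated plant has feedthrough from $u$ to $y$, a nowhere dense set of Youla parameters corresponds to no proper compensator. This does not affect feasibility, because the inequalities are strict.

**Corollary 3** (Design for a given partner). Let $H_2$ be stable and invertible on $\bar{\mathbb R}$, and let its connection with the plant be well posed. The stabilizing compensators that achieve

$$\nu_H+\rho_{H_2}>0\quad\text{and}\quad\rho_H+\nu_{H_2}>0\qquad\text{on }\bar{\mathbb R}$$

are exactly those in Theorem 3(iii) with $G=H_2$, $\nu=-\rho_{H_2}$, and $\rho=-\nu_{H_2}$. No rank assumption is needed.

*Proof.* Definition 1 gives (14). Where both indices of $H_2$ are positive, $\nu_{H_2}\le\|H_2\|$ and $\rho_{H_2}\le1/\|H_2\|$. Hence $\Omega$ is empty. ∎

**Corollary 4** (The price of an OFP profile). Let $\rho(\infty)\ge0$, and let $T_2$ and $T_3$ have rank $m$ wherever $\rho<0$. Let $\gamma>0$ be such that $-\gamma$ is not an eigenvalue of the plant's feedthrough from $w$ to $z$. Then $\rho_H>\rho$ and $\nu_H>-\gamma$ are jointly achievable if and only if the convex problem in Theorem 3(iii) is feasible for $\nu=-\gamma$ and $G=I/\gamma$.

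*Proof.* Here $\Omega=\{\rho<-1/\gamma\}$, $G_\nu=0$, and $G_\rho=(\rho+1/\gamma)I$. ∎

The infimal scalar lack of IFP that must accompany such a profile can thus be found by bisection over convex problems.

### 3.5. Interpretation and Comparison to Existing Synthesis Results

Exact synthesis theorems usually contain two conditions of the type (6a) and (6b), together with a coupling condition on storage functions (Willems and Trentelman, 2002; Scherer, 2001). The coupling condition accounts for stability and carries the restrictions due to right half-plane poles and zeros. Theorem 1(ii) shows that no such condition is needed once there is an escape frequency. One positive direction on an arbitrarily short band suffices, even if the specification is concave in all other directions and at all other frequencies.

It is classical that a stable function can be shaped freely on part of the axis if nothing is required on the rest, cf. Zames and Francis (1983). This observation is Part (b) of the proof of Theorem 2. The new step is to enforce the full matrix inequality on the remaining band. The substitution of a rapidly winding function into a family of discs is borrowed from complex analysis (Forstnerič and Globevnik, 1992). Part (b) of the proof of Theorem 3 combines a loop transformation with a homotopy in the manner of Megretski and Rantzer (1997).

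There is no conflict with conservation laws for the OFP index. Poisson's formula for $H^{-1}$ acquires additional terms from right half-plane zeros of $H$, and the construction is free to create such zeros. Waterbed effects for the gain remain in force, as the next section shows. Finally, (3) is a frequency-domain property, as are the indices in Definition 1. We do not claim that a nonnegative storage function exists.

## 4. Illustrative Example

Consider the first-order plant

$$z=-w+\frac{s-1}{s+1}\,u,\qquad y=w.$$

The compensator equals $Q$, and the closed loops are all stable $H$ with $H(1)=-1$. None of them is positive real, so no nonnegative OFP profile is achievable. By Corollary 1, *every other* profile is achievable. We examine

$$\rho_\delta(\omega)=\frac34\,\frac{\omega^2-\delta^2}{\omega^2+\delta^2},\qquad\delta>0,$$

which permits a lack of passivity only for $|\omega|<\delta$.

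**Proposition 2** (Order of the compensator). The least order $n_\delta$ of a compensator that achieves $\rho_\delta$ satisfies

$$\frac{\log2}{\operatorname{arsinh}(\sqrt5\,\delta)}-1\le n_\delta\le\frac{\operatorname{arsinh}4}{\operatorname{arsinh}\delta}+2.$$

Hence $n_\delta=\Theta(1/\delta)$ as $\delta\to0$.

*Proof.* Part (a) constructs a compensator, and Part (b) proves the lower bound.

*Part (a):* For odd $n$, the function $S_n(x)=\sinh(n\operatorname{arsinh}x)$ is a real odd polynomial of degree $n$, with $|S_n(jt)|\le1$ for $|t|\le1$. Take the least positive odd $n$ with $S_n(\delta)>4$. For $a\ge0$, define

$$H_a(s)=1-\kappa_aS_n\!\left(\frac{\delta}{s+a}\right),\qquad\kappa_a=\frac{2}{S_n(\delta/(1+a))}.$$

For $a>0$, this function is stable and $H_a(1)=-1$. It results from the compensator $(H_a+1)(s+1)/(s-1)$, whose order is at most $n$.

The function $1/H_0$ is proper and has no imaginary poles. Hence, as $a\to0$,

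$$\rho_{H_a}(\omega)\to\frac1{1+\kappa_0^2\,|S_n(\delta/j\omega)|^2}$$

uniformly on $\bar{\mathbb R}$, with value zero at $\omega=0$. Since $\kappa_0<1/2$, the limit is at least $4/5$ for $|\omega|\ge\delta$. It is nonnegative for $|\omega|<\delta$. It thus exceeds $\rho_\delta$ everywhere, and every small $a>0$ works.

*Part (b):* Let $H$ achieve $\rho_\delta$, and put $\Delta=\sqrt5\,\delta$. For $|\omega|\ge\Delta$, we have $\rho_\delta\ge1/2$ and hence $|H-1|<1$. On the other hand, $|H(1)-1|=2$.

The relation $\Delta/s=(\zeta-\zeta^{-1})/2$ maps the complement of the two rays $\{j\omega:|\omega|\ge\Delta\}$ conformally onto $\{|\zeta|>1\}\cup\{\infty\}$. It preserves the sign of the real part and sends $s=1$ to $\zeta_0=e^{\operatorname{arsinh}\Delta}$. Let $\zeta_1,\dots,\zeta_l$ be the images of the poles of $H$, counted with multiplicity. The maximum principle, applied to $(H-1)\prod_k(\zeta-\zeta_k)/(1-\bar\zeta_k\zeta)$, gives

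$$2\le\prod_{k=1}^l\zeta_0\,\frac{|\zeta_0^{-1}-\zeta_k|}{|\zeta_0-\zeta_k|}\le\zeta_0^{\,l},$$

where the last step uses $\operatorname{Re}\zeta_k<0$. The compensator has order at least $l-1$. ∎

The plant has order one and $\rho_\delta$ has degree two for every $\delta$. Unlike in $H_\infty$ synthesis, therefore, no bound on the compensator order in terms of these two numbers exists.

A narrow band also forces a large gain. Poisson's inequality for $\log|H-1|$ at $s=1$ gives

$$\|H-1\|_\infty\ge2^{\pi/(2\arctan\Delta)}.$$

An achievable OFP profile can thus be expensive. The example meets the assumptions of Corollary 4, which gives the exact cost in terms of the IFP index.

## 5. Conclusions and Future Work

For compensators of unrestricted order, a strict quadratic frequency-domain specification is either convex in the Youla parameter or decided frequency by frequency. Under a rank condition, a lack of OFP on any band removes all coupling between frequencies from the OFP assignment problem. Under the assumptions of Theorem 3, the assignment of both indices is equivalent to a convex problem.

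Two cases of the two-index problem are not settled here: profiles that admit no reference system, and data that violate the assumptions on $\Omega$. It also remains open whether the $1/\delta$ growth of the order in Section 4 is typical of multivariable plants.

## Appendix A. Auxiliary Propositions

**Proposition A.1** (Positive subspaces). Let $M\in\mathbb C^{n\times n}$ be hermitian.

(i) If a subspace $L$ contains a positive subspace of dimension $k$, then every positive subspace $P\subset L$ with $\dim P\le k$ lies in a positive subspace of $L$ of dimension $k$.

(ii) The set $\{Z\in\mathbb C^{n\times r}:Z^*MZ\succ0\}$ is path connected.

*Proof.* For (i), split $L$ into $P$ and its $M$-orthogonal complement in $L$. Inertia is additive, so the complement contains a positive subspace of dimension $k-\dim P$. Add this subspace to $P$.

For (ii), write $Z=Z_++Z_-$ according to the spectral subspaces of the positive and the nonpositive eigenvalues of $M$. The path $Z_++tZ_-$, $t\in[0,1]$, stays in the set. The possible endpoints $Z_+$ are the injective matrices with range in the first subspace, and these form a path connected set over $\mathbb C$. ∎

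**Proposition A.2** (Continuous selection). Let $\mathcal O\subset[a,b]\times\mathbb C^n$ be relatively open, with nonempty path connected fibers over $[a,b]$. Then $\mathcal O$ contains the graph of a continuous function on $[a,b]$, whose values at $a$ and $b$ can be prescribed in the respective fibers.

*Proof.* By compactness, there are $a=t_0<\dots<t_l=b$ and points $\xi_1,\dots,\xi_l$ with $[t_{i-1},t_i]\times\{\xi_i\}\subset\mathcal O$. Let $\xi_0$ and $\xi_{l+1}$ be the prescribed values. Join $\xi_i$ to $\xi_{i+1}$ by a path in the fiber over $t_i$. This path is compact, so it lies in all nearby fibers. Traverse it over a short interval at $t_i$, and keep the function constant between these intervals. ∎

**Proposition A.3** (Stable approximation). Let $E\ne\bar{\mathbb R}$ be a closed symmetric subset of $\bar{\mathbb R}$, and let $X$ be continuous and conjugate symmetric on $E$. Let $K$ be a compact subset of the open right half-plane, and let $Q^\circ$ have entries in $\mathcal S$. Then there are matrices $Q$ over $\mathcal S$ that are simultaneously arbitrarily close to $X$ on $jE$ and to $Q^\circ$ on $K$. Moreover, $\mathcal S$ is uniformly dense in $\mathcal A$.

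*Proof.* By Mergelyan's theorem (Rudin, 1987, Th. 20.5), a function that is continuous on a compact planar set with connected complement, and analytic in its interior, is a uniform limit of polynomials. Use the variable $(1-s)/(1+s)$ and enlarge $K$ to a centered disc of radius less than one. The union of this disc with a proper closed subset of the unit circle has connected complement. So has the closed unit disc, which gives the last assertion. By symmetry, the coefficients of the approximating polynomials can be replaced by their real parts. Real polynomials in $(1-s)/(1+s)$ belong to $\mathcal S$. ∎

The last proposition is a boundary version of Carathéodory's approximation by finite Blaschke products (Garnett, 1981, Ch. I). It provides gain on one band with almost no change of gain or phase elsewhere.

**Proposition A.4** (Localized gain). Let $h\ge0$ be smooth, even, and compactly supported in $\mathbb R$. Then there are $\phi_n\in\mathcal A$ with $|\phi_n(j\omega)|=e^{h(\omega)}$ for all $\omega$, such that $\phi_n\to1$ uniformly on every compact set $E\subset\bar{\mathbb C}_+$ disjoint from $j\operatorname{supp}h$.

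*Proof.* We may assume that $h$ is not identically zero. Since $h$ is smooth, the Cauchy integral

$$g(s)=\frac1\pi\int_0^\infty h(t)\left(\frac1{s-jt}+\frac1{s+jt}\right)dt$$

extends to an element of $\mathcal A$ with $\operatorname{Re}g(j\omega)=h(\omega)$. Put $\kappa=\pi^{-1}\int_0^\infty h$ and $a_n=\kappa/(2n)$. Choose quantiles $t_{n,1},\dots,t_{n,n}$ in $\operatorname{supp}h\cap[0,\infty)$, so that the measures with mass $\kappa/n$ at these points converge weakly to $h(t)\,dt/\pi$ on $[0,\infty)$. Define the stable all-pass function

$$b_n(s)=\prod_{k=1}^n\frac{(s-a_n)^2+t_{n,k}^2}{(s+a_n)^2+t_{n,k}^2}.$$

For $x$ bounded away from zero, $\log\frac{x-a}{x+a}=-2a/x+O(a^3)$. Hence, uniformly on $E$,

$$b_n(s)=\exp\left(-\frac\kappa n\sum_{k=1}^n\left(\frac1{s-jt_{n,k}}+\frac1{s+jt_{n,k}}\right)+O(n^{-2})\right).$$

The functions $t\mapsto1/(s\mp jt)$ with $s\in E$ are uniformly bounded and equicontinuous on $\operatorname{supp}h$. The exponent therefore converges to $-g$ uniformly on $E$, and $\phi_n=e^gb_n$ has the stated properties. ∎
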